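# On the Skorokhod error of multistage estimates of a regression function with a jump

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and results

Consider observations $Y=g(t)+\sigma\xi$ taken at $n$ points $t\in[0,1]$, with independent standard normal errors $\xi$. The regression function is

$$g(t)=f(t)+\Delta 1_{[\tau,1]}(t),$$

where $f$ is smooth and $f,\Delta,\tau$ are unknown. For equidistant points, Kang, Koo and Park [1] remove an estimated jump from the data, smooth them, and restore the jump. The integrated square error then has the usual order for the given smoothness of $f$. Račkauskas and Tamulis [2] studied the same estimate in the Skorokhod distance

$$d_S(x,y)=\inf_\lambda\Big\{\|x-y\circ\lambda\|_\infty+\sup_t|t-\lambda(t)|\Big\},$$

where $\lambda$ runs over the increasing homeomorphisms of $[0,1]$. For Lipschitz $f$ and bandwidth $h$, their bound consists of $h+1/(h\sqrt n)$ and the errors of the estimates of $\tau$ and $\Delta$. Consistency in $d_S$ of jump-penalized least squares is proved in [3].

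The result of [1] profits from every derivative of $f$, while that of [2] uses only one. We ask how many derivatives can be used under the loss $d_S$, uniformly in the size of the jump. If the points are chosen in advance, the answer is one. If they are chosen in $K$ rounds, the answer is $K$.

Fix $\beta\ge1$, $L\ge0$, $B>0$, and put $\nu=\lceil\beta\rceil-1$. Let $\mathcal G$ consist of the functions $g$ with $1/4\le\tau\le3/4$, $|\Delta|\le B$, $\|f\|_\infty\le B$ and

$$|f(t)-f(t')|\le B|t-t'|,\qquad |f^{(\nu)}(t)-f^{(\nu)}(t')|\le L|t-t'|^{\beta-\nu}.$$

For $L=0$ the function $f$ is a polynomial. The numbers $\beta,L,B,\sigma$ are known.

In round $k$ of a *$K$-round procedure* we choose a number $n_k\ge0$ and $n_k$ points, and then observe the responses. The choice may use the earlier rounds and independent randomization, subject to $n_1+\dots+n_K\le n$. After the last round we report $\hat g\in D[0,1]$. Let

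$$R_{n,K}=\inf\sup_{g\in\mathcal G}E\,d_S(\hat g,g),$$

the infimum being over all such procedures. Put $\psi_n=(\log n/n)^{\beta/(2\beta+1)}$ if $L>0$, and $\psi_n=n^{-1/2}$ if $L=0$. Also put

$$r_{n,K}=(K'/n)^{K'/(2K'+1)},\qquad K'=\min(K,\lfloor\log n\rfloor).$$

**Theorem 1.** *There are $c,C,n_0>0$, depending only on $\beta,L,B,\sigma$, such that for all $n\ge n_0$ and $K\ge1$*

$$c(\psi_n+r_{n,K})\le R_{n,K}\le C(\psi_n+r_{n,K}).$$

*For $K=1$ the upper bound is attained with the design $t_i=i/n$.*

Thus no design fixed in advance gives a better order than $n^{-1/3}$, even for step functions. For $L>0$ and fixed $K$, the order is $n^{-K/(2K+1)}$ if $K<\beta$ and $\psi_n$ if $K\ge\beta$. Exactly $\lceil\beta\rceil$ rounds are needed to reach the rate of the model without a jump.

The exponent can be explained informally. An estimate may misplace the jump and pay for the displacement, or ignore the jump and pay $|\Delta|/2$. One round shortens the range of possible $\tau$ by a factor of order $n\Delta^2$. The two costs balance when $|\Delta|=(n\Delta^2)^{-K}$.

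For a growing number of rounds we find the exact constant. Let $p_l$, $0\le l\le m$, be the normal density on $\mathbb R^m$ with identity covariance whose mean has its first $l$ coordinates equal to $0$ and the others equal to $\sqrt{S/m}$. Define

$$\mathcal C_m(S)=\max_\mu\sum_l\mu(l)\,\mathrm{KL}(p_l\|p_\mu),\qquad p_\mu=\sum_l\mu(l)p_l,$$

where $\mu$ runs over the probability laws on $\{0,\dots,m\}$. Let $\mathcal C$ be the least concave majorant of $\sup_m\mathcal C_m$ on $[0,\infty)$. By Lemma 6 below, the equation $\mathcal C(S_\kappa)=1/(2\kappa)$ has a unique solution for each $\kappa>0$. Finally, let $\gamma$ be Euler's constant and

$$c_*=\sigma\sqrt{e^{1+\gamma}/2}\approx1.556\,\sigma .$$

**Theorem 2.** *Let $L=0$, $n\to\infty$, $K=K(n)\to\infty$ and $K/\log n\to\kappa\in[0,\infty]$. Then*

$$R_{n,K}\sim\begin{cases}c_*\,(K/n)^{K/(2K+1)},&\kappa=0,\\[2pt] \tfrac12\sigma\sqrt{\kappa S_\kappa\log n/n},&0<\kappa<\infty,\\[2pt] \sigma\sqrt{\log n/n},&\kappa=\infty.\end{cases}$$

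*Moreover, for every $\eta>0$ there is $K_0$ with the following property. For each fixed $K\ge K_0$, $\beta>K$ and $L\ge0$, we have $|R_{n,K}/r_{n,K}-c_*|\le\eta$ for all large $n$.*

We do not determine the exact constant for a fixed $K$.

Multistage location of a jump of fixed size was studied by Hall and Molchanov [4] and by Lan, Banerjee and Michailidis [5]. In [5], $K$ stages give errors of order $n^{-K+a}$, with arbitrarily small $a>0$, in parametric models. Adaptive sampling under integrated square loss is treated in [6]. Lazzaro and Pike-Burke [7] give nearly matching bounds on the probability of mislocating the jump of a step function, with no limit on the number of rounds. For binary responses taken one at a time, sharp constants go back to Burnashev and Zigangirov [8]; see also Gretta and Price [9]. Our case $\kappa=\infty$ is a Gaussian counterpart of those results.

To our knowledge, the dependence of the risk on $K$, its interplay with $\beta$, and the constants for $\kappa<\infty$ are new. The search used below is a batched form of the randomized bisection of [8] and of posterior matching [10]. The lower bounds follow the method of strong converses in coding theory [11].

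## 2. Proof of Theorem 1

Write $X(v)=W(v)-|v|/2$, where $W$ is a two-sided standard Brownian motion. Constants $C$ do not depend on $n$, $K$ or $g$.

We begin with the upper bound. The function $f$ and the size of the jump can be estimated without locating the jump.

**Lemma 3.** *Suppose we observe $g$ at the points $i\omega$, $1\le i\le n'=\lfloor1/\omega\rfloor$, with $n'$ large. There are estimates $\hat f$ and $\hat\Delta\in[-B,B]$ such that*

$$\zeta=\|\hat f-f\|_\infty+|\hat\Delta-\Delta|$$

*satisfies $E\zeta\le C\psi_{n'}$ on $\mathcal G$.*

*Proof.* Use the bins $((j-1)h,jh]$, $j\le1/h$, where $h$ is a multiple of $\omega$ and $(3\nu+6)h<1/4$. Take $h\asymp(\log n'/n')^{1/(2\beta+1)}$ if $L>0$, and $h\asymp1$ if $L=0$. The largest absolute bin average of the errors, say $\xi^*$, has $E\xi^*\le C\psi_{n'}$. Also $Lh^\beta\le C\psi_{n'}$.

Choose $\hat f+\hat\Delta1_{[\tilde\tau,1]}\in\mathcal G$ to minimize, up to $\psi_{n'}$, the largest difference between its bin averages and those of the data. All averages are over design points. Put

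$$v=\hat f-f,\qquad w=\Delta1_{[\tau,1]}-\hat\Delta1_{[\tilde\tau,1]}.$$

The bin averages of $v-w$ are at most $2\xi^*+\psi_{n'}$ in absolute value.

Call a union of $3\nu+5$ consecutive bins a window, and extend the last window to $1$. Each window contains $\nu+1$ consecutive bins on which $w$ is constant. On the window, $v$ is within $CLh^\beta$ of a polynomial of degree at most $\nu$.

Such a polynomial is bounded on the window by $C$ times the largest of its $\nu+1$ absolute bin averages. Indeed, after rescaling to $h=1$, averaging over a moving bin acts on polynomials by a triangular matrix with unit diagonal and bounded entries, and Lagrange interpolation applies.

Hence on each window $v$ is within $e_0=C(\xi^*+\psi_{n'})$ of one value of $w$. This value is $0$ for the first window and $\Delta-\hat\Delta$ for the last. Neighbouring windows overlap, so their values differ by at most $2e_0$. Since $w$ takes at most three values, all those that occur are within $4e_0$ of zero. Thus $\zeta\le9e_0$. ∎

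Fix $0<\varepsilon<1/4$ and spend $\lfloor\varepsilon n\rfloor$ observations of the first round on this pilot estimate. Put $x=|\hat\Delta|$. Given a threshold $T>0$ and an estimate $\hat\tau\in(0,1)$, define

$$\hat g=\begin{cases}\hat f+\hat\Delta/2,&x\le T,\\ \hat f+\hat\Delta1_{[\hat\tau,1]},&x>T.\end{cases}$$

In the first case $d_S(\hat g,g)\le\zeta+T/2$. In the second,

$$d_S(\hat g,g)\le\zeta+\min\{x,\,(1+B)|\hat\tau-\tau|\}.\tag{1}$$

Here we have used the identity time change and, as in [2], the piecewise linear one that sends $\hat\tau$ to $\tau$.

If $\zeta>\varepsilon x/2$, the loss is therefore at most $(1+2/\varepsilon)\zeta$. Otherwise, condition on the pilot sample and transform every other observation into

$$Z=\operatorname{sign}(\hat\Delta)\,(Y-\hat f(t)-\hat\Delta/2)/\sigma .$$

These variables are normal with variance one. For any $0<\delta\le(1-\varepsilon)x/\sigma$ they satisfy

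$$EZ\le-\delta/2\quad(t<\tau),\qquad EZ\ge\delta/2\quad(t\ge\tau).\tag{2}$$

Divide $(0,1]$ into the $N$ cells $((j-1)/N,j/N]$. We shall select one cell and take its midpoint as $\hat\tau$. Let $p(x)$ bound the conditional probability, under (2), that this cell does not contain $\tau$. Then

$$Ed_S(\hat g,g)\le C\psi_n+\max\Big\{\frac T2,\ \frac{1+B}N+\sup_{T<x\le B}xp(x)\Big\}.\tag{3}$$

**The search.** We keep probabilities $\pi_1,\dots,\pi_N$ on the cells, initially equal. Round $k$ is specified by its size $n_k$ and a law $\mu_k$ on $\{0,\dots,n_k\}$.

1. Draw independent variables $U_j$, uniform between $\pi_1+\dots+\pi_{j-1}$ and $\pi_1+\dots+\pi_j$. Let $I_j$ be the $U_j$-quantile of $\mu_k$, so that $I_1\le\dots\le I_N$.
2. Place $I_1$ points at $0$, $I_{j+1}-I_j$ points at $j/N$ for $1\le j<N$, and $n_k-I_N$ points at $1$. Exactly $I_j$ points then lie to the left of cell $j$.
3. Number the observations from left to right. Multiply $\pi_j$ by $\exp(-\delta\sum_{i\le I_j}Z_i)$ and normalize.

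At the end select a cell of largest probability. If $n_1$ and $\mu_1$ are fixed, the first design does not depend on the pilot sample, so the two can be observed in the same round.

**Lemma 4.** *Assume (2), let $0<s<1$, and put*

$$\rho_k=\max_{i:\,\mu_k(i)>0}E\Big(\sum_l\mu_k(l)e^{X((l-i)\delta^2)}\Big)^s .$$

*After $K$ rounds the probability of selecting a wrong cell is at most*

$$N^s\rho_1\cdots\rho_K+\sum_{k=1}^K\rho_k\rho_{k+1}\cdots\rho_K .$$

*Proof.* Let $*$ be the index of the true cell. Let $V_k=\sum_{j\ne*}\pi_j/\pi_*$ after round $k$. Condition on the rounds before $k$, and let $\Xi_l$ be the sum of the first $l$ centred variables $Z_i$ of round $k$. By (2),

$$V_k\le\pi_*^{-1}\sum_{j\ne*}\pi_jG(I_j),\qquad G(l)=\exp\{-\delta(\Xi_l-\Xi_{I_*})-\delta^2|l-I_*|/2\},$$

where $\pi$ denotes the probabilities before the update.

The variables $I_j$, $j\ne*$, are independent of $(I_*,\Xi)$, and $\sum_j\pi_jP(I_j=l)=\mu_k(l)$. Given $I_*=i$, the process $G(l)$ has the law of $e^{X((l-i)\delta^2)}$. Jensen's inequality in the variables $I_j$, $j\neq *$, now gives

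$$E(V_k^s\mid\text{past})\le\pi_*^{-s}E\Big(\sum_l\mu_k(l)G(l)\Big)^s\le\rho_k(1+V_{k-1}^s),$$

because $1/\pi_*=1+V_{k-1}$. Iterate from $V_0<N$. A wrong cell can be selected only if $V_K\ge1$, so Markov's inequality finishes the proof. ∎

Put

$$D=\int_{\mathbb R}e^{X(v)}dv,\qquad D_\delta=\delta^2\sum_{l\in\mathbb Z}e^{X(l\delta^2)},\qquad\Gamma=2e^{1+\gamma}.$$

**Lemma 5.** *We have $E\log D=\log\Gamma$. For $0<s<1$, the quantity $A_s(\delta)=(ED_\delta^s)^{1/s}$ is bounded for $0<\delta\le B/\sigma$ and tends to $(ED^s)^{1/s}$ as $\delta\to0$.*

*Proof.* By Dufresne's identity [12], $\int_0^\infty e^{X(v)}dv$ has the law of $2/E_1$, where $E_1$ is standard exponential. Hence $D$ has the law of $2(E_1+E_2)/(E_1E_2)$, with $E_2$ an independent copy of $E_1$. Therefore

$$E\log D=\log2+(1-\gamma)+2\gamma .$$

Next, $D_\delta\le(1+\delta^2)\sum_{m\in\mathbb Z}\max_{[m,m+1]}e^X$. The $s$-th moment of the last sum is at most $C\sum_me^{-s(1-s)|m|/2}<\infty$. Since $D_\delta\to D$ almost surely, dominated convergence applies. ∎

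If $\mu_k$ is uniform, then

$$\rho_k\le\big(A_s(\delta)/(n_k\delta^2)\big)^s.\tag{4}$$

Since $R_{n,K}$ is nonincreasing in $K$, we may assume $K\le\log n$. Write

$$r=r_{n,K},\qquad H=(n/K)^{1/(2K+1)}\ge1,$$

so that $H=nr^2/K$ and $H^K=1/r$. The *uniform search* has uniform laws $\mu_k$ and

$$n_k=\lfloor(1-\varepsilon)n/K\rfloor,\qquad N=\lceil1/(\varepsilon r)\rceil,\qquad\delta=(1-\varepsilon)x/\sigma .$$

Put $x=u\sigma r$ and $y=A_s(\delta)(1-\varepsilon)^{-4}u^{-2}$. For large $n$, (4) gives $\rho_k\le(y/H)^s$, and $N\le2H^K/\varepsilon$. Whenever $y\le1-\varepsilon$, Lemma 4 yields

$$p(x)\le\Big(\frac{2y^K}\varepsilon\Big)^s+\frac{(y/H)^s}{1-(1-\varepsilon)^s}.\tag{5}$$

The search does not depend on $s$, so we are free to choose $s$ for each $x$. With $s=3/4$ we have $y\le Cu^{-2}$, and hence

$$xp(x)\le Cru^{-1/2}\qquad(u\ge M_0),\tag{6}$$

where $C$ and $M_0$ depend only on $\varepsilon,B,\sigma$. Taking $T=M_0\sigma r$ in (3) proves the upper bound.

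For the design $t_i=i/n$, use the even-numbered points in Lemma 3 and again take $\delta=(1-\varepsilon)x/\sigma$. Let $I$ be the number of odd-numbered points to the left of $\tau$, and let $\hat I$ minimize $\sum_{i\le l}Z_i$ over $l$, the sum being over odd-numbered points. Apply the maximal inequality to the martingales $\exp(\mp\frac\delta2(\Xi_{I\pm l}-\Xi_I)\cdot(\pm1)\cdot\chi_\pm-\delta^2l/8)$ with the signs $\chi_+=1$, $\chi_-=-1$, that is, to

$$\exp\{-\tfrac\delta2(\Xi_{I\pm l}-\Xi_I)-\delta^2l/8\},\qquad l\ge0 .$$

Under (2) this gives $P(|\hat I-I|\ge z)\le2e^{-\delta^2z/8}$. The point $\hat\tau$ of $[1/4,3/4]$ nearest to $2\hat I/n$ thus has conditional mean error at most $C/(nx^2)$. Now (1), with $T=n^{-1/3}$, gives the bound $C(\psi_n+n^{-1/3})$.

**The lower bound.** We need some properties of $\mathcal C$. Note that under $p_i$ the vector $(p_l/p_i)_l$ has the law of $(e^{X((l-i)S/m)})_l$.

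**Lemma 6.** *A law $\mu$ attaining $\mathcal C_m(S)$ satisfies $\mathrm{KL}(p_l\|p_\mu)\le\mathcal C_m(S)$ for all $l$, with equality if $\mu(l)>0$. The function $\mathcal C$ is continuous, strictly increasing and unbounded, and*

$$S/8-S^2/32\le\mathcal C(S)\le S/8 .$$

*Proof.* The first assertion is the usual optimality condition for channel capacity [13].

For any density $q$ we have $\mathcal C_m(S)\le\max_l\mathrm{KL}(p_l\|q)$. The normal density with identity covariance and all mean coordinates equal to $\frac12\sqrt{S/m}$ gives $S/8$. For the lower bound take $m=1$ and uniform $\mu$, and use $\log\frac{1+e^z}2\le\frac z2+\frac{z^2}8$ with $z=X(S)$.

Finally, $\mathcal C_m(S)\to\log(m+1)$ as $S\to\infty$. A nonnegative unbounded concave function on $[0,\infty)$ is strictly increasing. Continuity at zero follows from the upper bound. ∎

Let $0<\Delta\le\min(B,\sigma)$ and $\delta=\Delta/\sigma$. Take $N\ge1/(2\Delta)$ points $\tau_j\in[1/4,3/4]$ with spacing $\Delta$, and put $g_j=\Delta1_{[\tau_j,1]}$. A time change either aligns two of these jumps or leaves a vertical error $\Delta$. Hence $d_S(g_i,g_j)\ge\Delta$ for $i\ne j$, and the events $A_j=\{d_S(\hat g,g_j)<\Delta/2\}$ are disjoint.

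Fix a procedure, and let $P_j$ be the law of its data under $g_j$. For an equivalent probability law $Q$, put $\Lambda_j=\log(dP_j/dQ)$. For every $z>0$,

$$P_j(A_j)\le P_j(\Lambda_j>\log N-z)+Ne^{-z}Q(A_j).$$

Averaging over $j$ shows that the maximal risk of the procedure is at least

$$\frac\Delta2\Big(1-e^{-z}-\max_jP_j\Big(\Lambda_j>\log\frac1{2\Delta}-z\Big)\Big).\tag{7}$$

Number the points of each round from left to right. Under $P_j$, the responses of round $k$, divided by $\sigma$, have one of the densities $p_l$ with $m=n_k$ and $S=n_k\delta^2$. Under $Q$ we run the same procedure but draw these responses from a mixture $p_\mu$. We use two choices of mixture.

*First choice.* Fix $b\ge1$ and put $b'=\lceil b/\delta^2\rceil$. Add to each round $b'$ observations at $0$ and $b'$ at $1$, which the procedure ignores. Let $\mu$ be uniform on $\{0,\dots,n_k+2b'\}$.

Under $P_j$, the true index is at distance at least $b'$ from both ends. Keep only the $2b'+1$ terms of the mixture nearest to it. The contribution of round $k$ to $\Lambda_j$ is then at most

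$$\log(n_k\delta^2+2b+3)-\log D^{(k)},\qquad D^{(k)}\overset{d}{=}\delta^2\sum_{|l|\le b'}e^{X(l\delta^2)} .$$

The conditional law of $D^{(k)}$ does not depend on the past, so these variables are i.i.d. By concavity of the logarithm,

$$\Lambda_j\le K\log(n\delta^2/K+2b+3)-\sum_{k=1}^K\log D^{(k)}.\tag{8}$$

Moreover, $|\log D^{(k)}|$ is stochastically dominated by $\log(2b+3)+\max_{|v|\le b+1}|X(v)|$.

*Second choice.* Add no observations, and let $\mu$ attain $\mathcal C_{n_k}(n_k\delta^2)$. By Lemma 6, the contribution of round $k$ has conditional mean at most $\mathcal C(n_k\delta^2)$. Its partial derivatives with respect to the $n_k$ errors are bounded by $\delta$. By the Gaussian Poincaré inequality, its conditional variance is at most $n_k\delta^2$. Concavity of $\mathcal C$ and Chebyshev's inequality for martingales give

$$P_j\big(\Lambda_j>K\mathcal C(n\delta^2/K)+z\big)\le n\delta^2/z^2.\tag{9}$$

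In (7) and (9) take $n\delta^2=a\log n$ with $a<4$, and $z=(\log n)^{2/3}$. We have $\log(1/\Delta)\sim\frac12\log n$ and $\mathcal C(S)\le S/8$. Letting $a\uparrow4$, we obtain, uniformly in $K$,

$$R_{n,K}\ge(1-o(1))\,\sigma\sqrt{\log n/n}.\tag{10}$$

Now let $K\le\log n$, and take $b=1$ and $\Delta=u\sigma r$. By Markov's inequality, $-\sum_k\log D^{(k)}\le C_1K$ with probability at least $3/4$, where $C_1$ is an absolute constant. If $H\ge5/u^2$, then on this event (8) gives

$$\Lambda_j\le K\log H+K(\log(2u^2)+C_1).$$

On the other hand, $\log\frac1{2\Delta}=K\log H-\log(2u\sigma)$. For a small fixed $u$, (7) with $z=\log4$ therefore gives $R_{n,K}\ge\Delta/4$.

If $H<5/u^2$ or $K>\log n$, then $r_{n,K}\le C\sqrt{\log n/n}$, and (10) applies. So $R_{n,K}\ge cr_{n,K}$ in all cases. This settles the case $L=0$, since $r_{n,K}\ge n^{-1/2}$.

It remains to show that $R_{n,K}\ge c\psi_n$ for $L>0$, however many rounds are used. Let $J=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$, and let $\varphi\ge0$ be a smooth function supported in $(0,1)$ with maximum $1$. For small $a>0$ the functions

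$$f_\omega(t)=aJ^{-\beta}\sum_{j=1}^J\omega_j\varphi(Jt-j+1),\qquad\omega\in\{0,1\}^J,$$

belong to $\mathcal G$. They are $B$-Lipschitz, so their mutual Skorokhod distances are at least $2d_0$, where $d_0=aJ^{-\beta}/(2+2B)$. The events $A_\omega=\{d_S(\hat g,f_\omega)<d_0\}$ are therefore disjoint.

Suppose that $P_\omega(A_\omega)\ge1/2$ for every $\omega$. Let $\omega^j$ be $\omega$ with its $j$-th coordinate changed. The chain rule and the data processing inequality give

$$\sum_j\mathrm{KL}(P_\omega\|P_{\omega^j})\le\frac{na^2J^{-2\beta}}{2\sigma^2},\qquad\mathrm{KL}(P_\omega\|P_{\omega^j})\ge\frac12\log\frac1{P_{\omega^j}(A_\omega)}-\log2 .$$

The average of $P_{\omega^j}(A_\omega)$ over $(\omega,j)$ equals that of $P_\omega(A_{\omega^j})$, which is at most $1/J$. By Jensen's inequality,

$$\frac{a^2\log n}{2\sigma^2}\ge\frac12\log J-\log2 .$$

This is false for small $a$ and large $n$. Hence $R_{n,K}\ge d_0/2\ge c\psi_n$, and Theorem 1 is proved. ∎

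## 3. Proof of Theorem 2

**The case $\kappa=0$ and the last assertion.** Note that $c_*=\sigma\sqrt\Gamma/2$. We show that for every $\eta>0$ there is $K_0=K_0(\eta,B,\sigma)$ such that

$$(c_*-\eta)r\le R_{n,K}\le(c_*+\eta)r+C\psi_n\tag{11}$$

whenever $K_0\le K\le\log n$, $H\ge K_0$ and $n$ is large. Both statements follow from (11), because in both of them $H\to\infty$ and $\psi_n=o(r)$.

For the upper bound use the uniform search with $T=\theta\sigma r$, where $\theta^2=\Gamma(1-\varepsilon)^{-6}$. By (6), there is $M$ such that $xp(x)\le\varepsilon r$ for $u\ge M$.

Since $(ED^s)^{1/s}\to\Gamma$ as $s\downarrow0$, we can fix $s$ with $(ED^s)^{1/s}<\Gamma/(1-\varepsilon)$. For $\theta<u\le M$ we have $\delta\le Mr\to0$, so Lemma 5 gives $y\le1-\varepsilon$ for large $n$. By (5), $xp(x)\le\varepsilon r$ in this range too, once $K$ and $H$ are large. Therefore (3) yields

$$R_{n,K}\le C\psi_n+r\max\{\theta\sigma/2,\,(2+B)\varepsilon\}.$$

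For small $\varepsilon$ this is the upper bound in (11).

For the lower bound take $\Delta=u\sigma r$ with $u^2=\Gamma e^{-5\varepsilon}$. By Lemma 5 and monotone convergence, choose $b$ with

$$E\log\int_{-b}^be^{X(v)}dv>\log\Gamma-\varepsilon .$$

By dominated convergence, $E\log D^{(k)}>\log\Gamma-\varepsilon$ for large $n$, and the variances are bounded. Hence

$$\sum_k\log D^{(k)}\ge K(\log\Gamma-2\varepsilon)$$

with probability at least $1-C/K$. For large $H$ we also have $\log(u^2H+2b+3)\le\log(u^2H)+\varepsilon$. On the same event, (8) then gives $\Lambda_j\le K\log H-2\varepsilon K$. Applying (7) with $z=\varepsilon K$, we get for large $K$

$$R_{n,K}\ge\tfrac12u\sigma r\,(1-e^{-\varepsilon K}-C/K).$$

This completes the proof of (11).

**The case $0<\kappa<\infty$.** For the lower bound take $n\delta^2=a\log n$ with $a<\kappa S_\kappa$. Then

$$K\mathcal C(n\delta^2/K)/\log n\to\kappa\,\mathcal C(a/\kappa)<1/2 .$$

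By (7) and (9), with $z=(\log n)^{2/3}$, we have $R_{n,K}\ge(1-o(1))\Delta/2$. Now let $a\uparrow\kappa S_\kappa$.

For the upper bound put $r=r_{n,K-1}\asymp\sqrt{\log n/n}$ and $N=\lceil1/(\varepsilon r)\rceil$. Use the first round only for the pilot sample. If $x\ge M\sigma r$, run the uniform search in the next $\min(K-1,\lfloor\log n\rfloor)$ rounds. By (6), $xp(x)\le\varepsilon r$ there, provided $M$ is large.

Fix $S>S_\kappa$ and put

$$\delta^2=\frac{SK}{(1-3\varepsilon)n},\qquad T=\frac{\sigma\delta}{1-\varepsilon}.$$

It remains to construct a search with $p(x)\to0$ uniformly for $T<x<M\sigma r$. In this range (2) holds with the present $\delta$.

By the definition of $\mathcal C$, there are weights $\alpha_1+\alpha_2=1$, numbers $S_1,S_2\ge0$ and integers $m_1,m_2$ such that

$$\sum_i\alpha_iS_i=S,\qquad\sum_i\alpha_i\,\mathcal C_{m_i}(S_i)>\frac1{2\kappa}.$$

Discard any index with $S_i=0$. Choose $0<c_i<\mathcal C_{m_i}(S_i)$ with $\sum_i\alpha_ic_i>1/(2\kappa)$, and let $\mu^{(i)}$ attain $\mathcal C_{m_i}(S_i)$.

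Perform $\lfloor\alpha_i(K-2)\rfloor$ rounds of type $i$. Such a round has $m_iq_i$ observations, where $q_i=\lceil S_i/(m_i\delta^2)\rceil$, and its law $\mu_k$ gives mass $\mu^{(i)}(l)$ to $lq_i$. By Lemma 6, for each $l$ in the support of $\mu^{(i)}$,

$$E\log\sum_{l'}\mu^{(i)}(l')\,e^{X((l'-l)S_i/m_i)}=-\mathcal C_{m_i}(S_i).$$

For a sufficiently small fixed $s>0$, the $s$-th moment of each of these finitely many sums is therefore less than $e^{-sc_i}$. Since $q_i\delta^2\to S_i/m_i$, the rounds of type $i$ have $\rho_k\le e^{-sc_i}$ for large $n$.

Finish with one round of $\lfloor\varepsilon n\rfloor$ observations and a uniform law. By (4), its value of $\rho_k$ is $O((\log n)^{-s})$. Altogether we have used at most $K$ rounds and $(1-\varepsilon)n+O(K)\le n$ observations.

The first term in Lemma 4 tends to zero, because $N\le\sqrt n$ and $\sum_i\alpha_ic_i>1/(2\kappa)$. The second term is at most the last $\rho_k$ times a convergent geometric series, so it also tends to zero. Now (3) gives

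$$R_{n,K}\le\max\{T/2,\,(2+B)\varepsilon r\}+o(r).$$

Letting $\varepsilon\downarrow0$ and $S\downarrow S_\kappa$ proves this case.

**The case $\kappa=\infty$.** The lower bound is (10). Lemma 6 shows that $\kappa S_\kappa\to4$ as $\kappa\to\infty$. Since $R_{n,K}$ is nonincreasing in $K$, the upper bound follows from the preceding case. Theorem 2 is proved. ∎

## Summary

A $\beta$-smooth regression function, $\beta\ge1$, with one interior jump of bounded but arbitrarily small size is observed with Gaussian errors in $K$ adaptive rounds. For fixed $K$, its minimax Skorokhod risk has order $n^{-K/(2K+1)}+(\log n/n)^{\beta/(2\beta+1)}$. When the smooth part is a polynomial of bounded degree and $K\to\infty$, the risk is found with its exact constant.
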